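# Algorithm Portfolios That Fork

Claude

*Autonomous unpublished manuscript*

## Abstract

A schedule for randomized heuristics normally either resumes a run or discards it. We study a third operation, *forking*, in which a saved state is continued several times with fresh random bits. Our schedules do not observe the progress of a run, and saving a state is free. On a single instance, forking can reduce expected running time from order $T^2$ to $T$, and we show that no larger gain is possible. Our main result is that a constant-factor approximation to the best fork schedule can be learned from black-box runs. This holds for any $k$ heuristics and any distribution over instances, with running times capped at $B$, in expected time polynomial in $k$ and $B$. The proof shows that, up to constant factors, any tree of runs can be replaced by one that depends only on the number of nodes at each depth. This turns schedule design into a convex problem. The algorithm also works online, where its guarantee holds simultaneously for every Boolean feature of the instances.

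## 1 Introduction

The running time of a randomized heuristic can vary enormously between two runs on the same instance. Restart schedules [14] and algorithm portfolios [11, 12] exploit this variation by dividing CPU time among many runs. Streeter and Smith [22] considered schedules in which runs are suspended and resumed, or restarted from scratch. Building on [19, 20, 21], they showed how to learn such schedules to within a factor of 4, while also exploiting instance features.

Both execution models can waste work. Suppose a heuristic performs a long computation and then makes a risky random choice. Resuming the run keeps a bad choice, and restarting repeats the long computation. It would be better to save the state just before the choice and continue from it many times. If there are several risky choices, the continuations should themselves be forked, and the schedule becomes a tree.

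When the heuristic is a black box, we do not know where these choices occur, and their locations may differ between instances. Existing techniques do not resolve this difficulty, for three reasons. First, their input is the distribution of running times, which does not determine whether forking helps. Second, a greedy algorithm would have to choose among exponentially many trees. Third, restricting attention to forks of bounded nesting depth loses a polynomial factor.

In this paper we show that fork schedules can nevertheless be learned efficiently, to within a constant factor. We make no assumption about how a heuristic uses its random bits.

The scope of the result is as follows. As in [22], a schedule sees only whether the instance has been solved, and we ignore the overhead of saving and restoring states. A fork continues the heuristic that produced the saved state. Our constants and polynomials are large, and we report no experiments.

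### 1.1 Formal setup

Let $\mathcal H$ be a set of $k$ heuristics. Time is divided into unit steps. In step $t$, a run consumes a block $\omega_t$ of random bits, and the blocks are i.i.d. The running time $T(h,x)\in\{1,2,\ldots,\infty\}$ of heuristic $h$ on instance $x$ is an arbitrary stopping time for the sequence $\omega=(\omega_1,\omega_2,\ldots)$.

**Definition (fork schedule).** *A fork schedule is a finite or infinite sequence of steps. Each step takes either the initial state of a heuristic or the state produced by an earlier step, and advances a copy of that state by one time unit using fresh random bits.*

A finite sequence of steps forms a *forest* $\Gamma$, with one tree per heuristic. The initial states are the roots, and the steps are the *nodes*. Roots are not counted, so executing $\Gamma$ takes time $|\Gamma|$. We write $|v|$ for the depth of node $v$, and $\omega^v$ for the random blocks on the path to $v$.

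A node $v$ in the tree of $h$ is *successful* if $T(h,x)\le |v|$ under $\omega^v$. Let $p_x(\Gamma)$ be the probability that $\Gamma$ has a successful node. For a schedule $S$, let $T(S,x)$ be the index of its first successful step, or $\infty$ if there is none.

A *run* is a downward path of nodes. A forest or schedule has *at most $c$ generations* if its nodes can be partitioned into runs so that every path from a root meets at most $c$ of them. A schedule with one generation is *fork-free*. Fork-free schedules include all the schedules of [22] with integer time slices, in either execution model.

For example, suppose $h$ computes deterministically for 100 steps and then makes a guess in step 101. The guess solves $x$ with probability $1/100$, and otherwise $h$ runs forever. The best fork-free schedule has expected time 10,100. Forking repeatedly after step 100 gives expected time 200. If instead the guess is made in step 1 and pays off in step 101, then $T(h,x)$ has the same distribution, but forking gains nothing.

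For learning, we fix an integer cap $B\geq 1$ and define

$$\mathrm{cost}(S,x)=\mathbb E\left[\min\{B,T(S,x)\}\right].$$

In the offline setting, we can sample instances from a distribution and execute forests on them. The distribution might be uniform over a training set. In the online setting, we face an arbitrary fixed sequence of instances $x_1,\ldots,x_n$, each labeled with $M$ Boolean features, and we execute one schedule on each.

### 1.2 Summary of results

In §2, we review the background we need.

In §3, we prove that every forest can be replaced by a *stack forest*, which depends only on the number of nodes at each depth. The stack forest is at most 4 times as large, and on every instance it has at least $1/32$ of the original success probability. We use this to determine the value of forking on a single instance. If expected time $T$ is achievable, then $O(T^{1+1/c})$ is achievable with $c$ generations, and the exponent is optimal for each fixed $c$. We also show that no instance-independent schedule can avoid a quadratic loss.

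In §4, we let the number of copies at each fork be a Poisson random variable. This gives a convex program of polynomial dimension that approximates the best fork schedule within a constant factor.

In §5, we give the learning algorithms. For any $\epsilon\in(0,1]$, they achieve a ratio of $1024(1+\epsilon)$ against all fork schedules, and at the same time a ratio of $4(1+\epsilon)$ against fork-free schedules. Both ratios refer to the capped cost. The offline algorithm takes expected time $\mathrm{poly}(k,B,1/\epsilon)$. The online guarantee holds for each feature, with an additive term of $\mathrm{poly}(k,B,1/\epsilon)\sqrt{n\log 2M}$.

## 2 Background

### 2.1 Schedules without forks

For the schedules of [22], a greedy algorithm gives a 4-approximation [20, 21]. Feige, Lovász and Tetali [7] proved that approximating MIN-SUM SET COVER within $4-\epsilon$ is NP-hard for every $\epsilon>0$.

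This hardness carries over to fork schedules. Represent each set by a deterministic heuristic that solves the elements of that set in one step and never solves the others, and let $B=k$. Forking is then useless, and the problem is MIN-SUM SET COVER. Thus a constant ratio is the most we can hope for.

### 2.2 Two second-moment inequalities

We write $\mathbb E_t$ for conditional expectation given $\omega_1,\ldots,\omega_t$. For a function $F$ of $\omega$, we write $\|F\|^2=\mathbb E[F^2]$.

The first lemma is the first-hitting argument behind the capacity estimates of Lyons [15] and Benjamini, Pemantle and Peres [4]. We include a proof in our setting.

**Lemma 1.** *Fix an instance $x$ and a finite tree $\Gamma$ for one heuristic, and let $p=p_x(\Gamma)$. There are functions $\lambda_v(\omega_1,\ldots,\omega_{|v|})\in[0,1]$, positive only when $T(h,x)\le |v|$, such that $W=\sum_v\lambda_v(\omega^v)$ satisfies $\mathbb E[W]=p$ and $\mathbb E[W^2]\le 2p$.*

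*Proof.* List the nodes in depth-first preorder. Let $A_v$ be the event that $v$ is the first successful node, and set $\lambda_v(\omega^v)=\Pr[A_v\mid\omega^v]$. Then $\mathbb E[W]=p$.

Suppose $u\le v$. The event $A_u$ depends only on the blocks at nodes up to $u$. Each node on the path to $v$ either lies on the path to $u$ or comes after $u$. Hence $A_u$ and $\omega^v$ are independent given $\omega^u$, and

$$\mathbb E[\lambda_u(\omega^u)\lambda_v(\omega^v)]=\mathbb E[\mathbf 1_{A_u}\lambda_v(\omega^v)].$$

The events $A_u$ are disjoint, so summing over $u\le v$ gives $\mathbb E[W^2]\le 2\sum_v\mathbb E[\lambda_v]=2p$. □

The second lemma is the classical dual form of Doob's maximal inequality.

**Lemma 2.** *For bounded nonnegative functions $\xi_1,\ldots,\xi_r$ of $\omega$ and any times $t_1,\ldots,t_r$,*

$$\Big\|\sum_i\mathbb E_{t_i}\xi_i\Big\|\le 2\,\Big\|\sum_i\xi_i\Big\|.$$

*Proof.* Assume $t_1\le\cdots\le t_r$. Put $z_i=\mathbb E_{t_i}\xi_i$ and $Z=\sum_i z_i$. Then

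$$\|Z\|^2\le 2\sum_{i\le j}\mathbb E[z_iz_j]=2\sum_{i\le j}\mathbb E[z_i\xi_j]\le 2\,\|Z\|\,\Big\|\sum_j\xi_j\Big\|.\qquad\square$$

## 3 Simplifying a Fork Schedule

In this section we show that most of the structure of a forest can be discarded.

### 3.1 Stack forests

Fix an integer $\rho\ge4$ and a nonempty finite tree $\Gamma$ for one heuristic. Let the *width* $w(t)$ be the number of nodes at depth $t\geq 1$. Define thresholds by $\theta_1=0$ and $\theta_{g+1}=\theta_g+\rho^g$. We write $(a,b]$ for the set of depths $\{a+1,\ldots,b\}$.

A *piece* of level $g$ is a pair $\sigma=(g,I)$, where $I$ is a maximal interval of depths on which $w(t)>\theta_g$. Its *children* are the pieces of level $g+1$ whose intervals lie in $I$. There is exactly one piece of level 1, which we call the *top* piece.

Let $(a_\sigma,b_\sigma]$ be the interval of $\sigma$. A *family* for $\sigma$ is grown from a state at depth $a_\sigma$, as follows.

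1. Perform one run from that state to depth $b_\sigma$.
2. For each child $\tau$ of $\sigma$, grow $\rho$ independent families for $\tau$ from the state of this run at depth $a_\tau$. If $a_\tau=a_\sigma$, this is the state from which the run began.

**Definition (stack forest).** *The tree $\Lambda_\rho(\Gamma)$ consists of $\rho$ independent families for the top piece. If $\Gamma$ is a forest, the construction is applied to each of its nonempty trees.*

Thus a stack forest forks all runs of the current level equally when the width rises, and abandons its newest runs when the width falls. Executed depth-first, it needs only one saved state per level.

**Theorem 1.** *Let $\Gamma$ be a finite forest and let $\rho\ge4$ be an integer. The forest $\Lambda=\Lambda_\rho(\Gamma)$ depends only on the widths of the trees of $\Gamma$, and $|\Lambda|\le\rho|\Gamma|$. If every width is at most $\rho^c$ for an integer $c\geq 1$, then $\Lambda$ has at most $c$ generations. For every instance $x$,*

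$$p_x(\Lambda)\ge\frac{p_x(\Gamma)}{32}.$$

The number of levels may grow with $|\Gamma|$, so the proof cannot afford to lose a constant factor at each level.

### 3.2 The main estimate

For use in §4, we allow two variations in the definition of a family. The number of families grown for each child may be an independent Poisson variable with mean $\rho$. Also, the intervals $(a_\sigma,b_\sigma]$ used by the runs may be enlarged, provided that the top interval still starts at 0 and each child's interval remains inside its parent's.

**Lemma 3.** *Let $\Gamma$ be a nonempty finite tree for one heuristic, and let $p=p_x(\Gamma)$. Let $q$ be the probability that one family for the top piece contains a successful node. With or without either variation,*

$$\rho q\ge\frac{p}{32-p}.$$

*Proof.* Assume $p>0$. We transfer the weights of Lemma 1 from $\Gamma$ to the family and bound their second moment.

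*Step 1: assigning nodes to pieces.* The *reach* of a node is the greatest depth in its subtree. Working down from depth 1, rank the nodes at each depth by decreasing reach. Break ties by the rank of the parent, and then arbitrarily.

Ranks never decrease along a downward path. To see this, let $v'$ be a child of $v$, and let $u$ be ranked before $v$. The reach of $u$ is at least that of $v'$, so $u$ has a child with the same reach as $u$. That child is ranked before $v'$. Distinct nodes $u$ give distinct children, so the rank of $v'$ is at least that of $v$.

Give a node level $g$ if its rank lies in $(\theta_g,\theta_{g+1}]$. For a piece $\sigma=(g,I)$, where $I$ is the interval before any enlargement, define

- $V_\sigma$, the set of nodes of level exactly $g$ with depth in $I$;
- $V_\sigma^+$, the set of nodes of level at least $g$ with depth in $I$;
- $\nu_\sigma=\rho^g$.

These sets have three properties. First, $V_\sigma$ has at most $\nu_\sigma$ nodes at each depth. Second, $V_\sigma^+$ is the disjoint union of $V_\sigma$ and the sets $V_\tau^+$ for the children $\tau$ of $\sigma$. Third, $V_\sigma^+$ is closed under taking descendants. For the third property, note that a child of a node in $V_\sigma^+$ has rank above $\theta_g$. The width at its depth therefore exceeds $\theta_g$, so that depth belongs to the maximal interval $I$.

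*Step 2: decomposing the second moment.* Regard all the functions $\lambda_v$ as functions of one sequence $\omega$. For a set $V$ of nodes, write $\lambda(V)=\sum_{v\in V}\lambda_v$. Let $F_v$ be the sum of $\lambda_u$ over the subtree of $v$, including $v$, and define

$$D_v=\mathbb E_{|v|}F_v-\mathbb E_{|v|-1}F_v.$$

We have

$$\mathbb E_{|v|}F_v=\lambda_v+\sum_{u\text{ child of }v}\mathbb E_{|u|-1}F_u. \tag{1}$$

Evaluating (1) at $\omega^v$ and summing over $v$ gives $W-p=\sum_vD_v(\omega^v)$.

The terms of this sum are orthogonal. Of any two distinct nodes, one of them, say $v$, is not on the path to the other. Averaging over the block at $v$ then sends $D_v(\omega^v)$ to zero and leaves the other term unchanged. By Lemma 1,

$$\sum_v\|D_v\|^2\le2p-p^2. \tag{2}$$

*Step 3: summing over levels.* For each piece, define the following nonnegative functions of $\omega$:

$$X_\sigma=\sum_{\substack{v\in V_\sigma^+\\ \text{parent of }v\,\notin\, V_\sigma^+}}\mathbb E_{|v|-1}F_v,\qquad Y_\sigma=\lambda(V_\sigma)+\sum_{\tau\text{ child of }\sigma}X_\tau.$$

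Because $V_\sigma^+$ is closed under taking descendants, (1) telescopes to

$$\lambda(V_\sigma^+)-X_\sigma=\sum_{v\in V_\sigma^+}D_v. \tag{3}$$

Subtracting the same identity for the children of $\sigma$ gives $Y_\sigma-X_\sigma=\sum_{v\in V_\sigma}D_v$.

As functions of one sequence $\omega$, the $D_v$ at different depths are orthogonal. At each depth the sum has at most $\nu_\sigma$ terms. By Cauchy–Schwarz,

$$\frac{\|Y_\sigma-X_\sigma\|^2}{\nu_\sigma}\le\sum_{v\in V_\sigma}\|D_v\|^2. \tag{4}$$

Let $R_\sigma=Y_\sigma-X_\sigma$, except that $R_{\rm top}=Y_{\rm top}$. The function $X_{\rm top}$ is the constant $p$, which is orthogonal to every $D_v$. The sets $V_\sigma$ partition the nodes, so (2) and (4) give

$$\sum_\sigma\frac{\|R_\sigma\|^2}{\nu_\sigma}\le\frac{p^2}{\rho}+2p-p^2\le2p-\tfrac34p^2.$$

Let $A^2=\sum_\sigma\|Y_\sigma\|^2/\nu_\sigma$. By nonnegativity, $\sum_\tau\|X_\tau\|^2\le\|Y_\sigma\|^2$, where $\tau$ ranges over the children of $\sigma$. Since $\nu_\tau=\rho\nu_\sigma$,

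$$\sum_{\sigma\ne\rm top}\frac{\|X_\sigma\|^2}{\nu_\sigma}\le\frac{A^2}{\rho}\le\frac{A^2}{4}.$$

The triangle inequality now gives $A\le A/2+\left(2p-\tfrac34p^2\right)^{1/2}$, and so

$$A^2\le8p-3p^2. \tag{5}$$

*Step 4: weighting the family.* Give a run for piece $\sigma$ the weight $\lambda(V_\sigma)(\omega)/\nu_\sigma$, where $\omega$ is the history from the root to the end of the run. If the weight is positive, the last node of the run is successful.

Let $U_\sigma$ be the total weight of a family for $\sigma$, grown from a state with a random history. Let $\omega$ be the history of its first run, and define

$$Z_\sigma=\lambda(V_\sigma)+\sum_{\tau\text{ child of }\sigma}\mathbb E_{a_\tau}\lambda(V_\tau^+).$$

Since $a_\tau\ge a_\sigma$, we have $\mathbb E_{a_\sigma}Z_\sigma=\mathbb E_{a_\sigma}\lambda(V_\sigma^+)$. Induction from the childless pieces therefore gives $\mathbb E[U_\sigma\mid\omega]=Z_\sigma/\nu_\sigma$. In particular, $\mathbb E[U_{\rm top}]=p/\rho$.

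Every node of $V_\tau^+$ has depth greater than $a_\tau$. Hence (3) gives $\mathbb E_{a_\tau}\lambda(V_\tau^+)=\mathbb E_{a_\tau}X_\tau$. Also $\lambda(V_\sigma)=\mathbb E_{b_\sigma}\lambda(V_\sigma)$. Lemma 2 now shows that $\|Z_\sigma\|\le2\|Y_\sigma\|$.

Given $\omega$, the families grown from the first run are independent. A sum of $\rho$ independent copies of a variable $U$ has variance at most $\rho\,\mathbb E[U^2]$. The same holds for a Poisson number of copies with mean $\rho$. Therefore

$$\nu_\sigma\mathbb E[U_\sigma^2]\le\frac{\|Z_\sigma\|^2}{\nu_\sigma}+\sum_{\tau\text{ child of }\sigma}\nu_\tau\mathbb E[U_\tau^2].$$

Unrolling this inequality and using (5), we obtain

$$\rho\,\mathbb E[U_{\rm top}^2]\le4A^2\le32p-p^2.$$

Finally, $q\ge\Pr[U_{\rm top}>0]\ge\mathbb E[U_{\rm top}]^2/\mathbb E[U_{\rm top}^2]$, which proves the lemma. □

*Proof of Theorem 1.* Consider one tree of $\Gamma$. A piece of level $g$ has $\rho^g$ runs in $\Lambda$. Let $g$ be the largest level with $\theta_g<w(t)$. The width of $\Lambda$ at depth $t$ is then

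$$\rho+\cdots+\rho^g=\rho(\theta_g+1)\le\rho\,w(t).$$

If every width is at most $\rho^c$, there is no piece of level $c+1$, because $\theta_{c+1}\ge\rho^c$.

By Lemma 3, the new tree succeeds with probability

$$1-(1-q)^\rho\ge\frac{\rho q}{1+\rho q}\ge\frac p{32}.$$

For a forest whose trees have success probabilities $p_h$, the function $s\mapsto1-\prod_h(1-sp_h)$ is concave on $[0,1]$ and vanishes at 0. Its value at $1/32$ is thus at least $p_x(\Gamma)/32$. □

### 3.3 How much can forking help?

**Theorem 2.** *Let $c\ge1$ be an integer.*

*(a) If a fork schedule solves an instance $x$ in expected time $\mu$, then a schedule with at most $c$ generations solves $x$ in expected time at most $512\,\mu^{1+1/c}$.*

*(b) For every integer $\rho\ge2$, there are a heuristic and an instance on which some fork schedule has expected time at most $(c+1)^2\rho^c$, while every schedule with at most $c$ generations has expected time at least $\rho^{c+1}/2$.*

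*Proof.* (a) Let $\Gamma$ consist of the first $\lfloor2\mu\rfloor$ steps. By Markov's inequality, $p_x(\Gamma)\ge1/2$. Apply Theorem 1 with

$$\rho=\max\left\{4,\left\lceil(2\mu)^{1/c}\right\rceil\right\}\le4\mu^{1/c}.$$

The resulting forest has at most $c$ generations, has at most $2\rho\mu$ nodes, and succeeds with probability at least $1/64$. Repeating it independently takes expected time at most $128\rho\mu\le512\,\mu^{1+1/c}$.

(b) Divide a run into consecutive windows $1,\ldots,c$, where window $i$ has $\rho^{c+1-i}$ steps. In the last step of each window, the heuristic tosses a coin that lands heads with probability $1/\rho$. It finishes at the end of window $c$ if all $c$ coins are heads, and otherwise it runs forever.

Consider the tree that splits $\rho$ ways immediately before each coin. It has at most $(c+1)\rho^c$ nodes. Its successful leaves form generation $c$ of a branching process with offspring mean 1 and variance at most 1. Their number has mean 1 and second moment at most $c+1$, so the tree succeeds with probability at least $1/(c+1)$. Repeating the tree gives the upper bound.

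Now let $\Gamma$ have at most $c$ generations. A path to a successful node changes runs at most $c-1$ times, so one of its $c$ windows lies within a single run. For each run that contains all of some window $i$, consider the event that the first $i$ coins on its path are heads. Success implies one of these events.

Such an event has probability $\rho^{-i}$. We charge it to the $\rho^{c+1-i}$ nodes of that run in that window. No node is charged twice, so $p_x(\Gamma)\le|\Gamma|/\rho^{c+1}$. Applying this to each prefix of a schedule gives $\Pr[T(S,x)>t]\ge1-t/\rho^{c+1}$. Summing over $0\le t<\rho^{c+1}$ gives the lower bound. □

The case $c=1$ shows that the largest gain from forking is quadratic. Part (b) also shows that no fixed number of generations yields a constant-factor approximation.

For restart schedules, a single universal schedule is within a logarithmic factor of optimal on every instance [14]. Forking admits no such schedule, so learning is necessary.

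**Proposition 1.** *For every even $L\geq 2$, there are a heuristic and instances $x_1,\ldots,x_L$ with the following properties. Each instance has a fork schedule with expected time less than $2L$. Every single fork schedule has expected time at least $L^2/4$ on average over the instances.*

*Proof.* On $x_d$, the heuristic tosses a coin in step $d$. It finishes at once with probability $1/L$, and otherwise never finishes. Forking before step $d$ takes expected time $d-1+L$. Any forest $\Gamma$ satisfies $\sum_dp_{x_d}(\Gamma)\le|\Gamma|/L$. So after $L^2/2$ steps, the average success probability is at most $1/2$. □

## 4 A Convex Formulation

There are still exponentially many stack forests. In this section we replace them by a convex set of random forests.

### 4.1 Plans

Call an interval *aligned* if it has the form $(i2^s,(i+r)2^s]$ for integers $i,s\ge0$ and $1\le r\le5$.

A *type* is a sequence $\sigma=(h;I_1,\ldots,I_g)$ with the following properties:

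- $h\in\mathcal H$ and $1\le g\le1+\log_2B$;
- $I_1=(0,b]$ for some integer $1\le b\le2B$;
- $I_1\supseteq I_2\supseteq\cdots\supseteq I_g$, and $I_2,\ldots,I_g$ are aligned.

We write $(a_\sigma,b_\sigma]=I_g$. The *parent* $\sigma^-$ is obtained by deleting $I_g$. Types with $g=1$ are *top types*, and their parent is a dummy type $\emptyset$.

Let $K$ be the number of types. Then $K\le k(2B)^{O(1)}$. To see this, choose $h$, $b$, and a depth $t\in I_g$. Only $O(\log 2B)$ aligned subintervals of $(0,2B]$ contain $t$. The nested sequence $I_2,\ldots,I_g$ is determined by a multiset of at most $\log_2B$ of these intervals, and there are $2^{O(\log 2B)}$ such multisets.

**Definition (plan).** *A plan is a vector $m\in\mathbb R_{\ge0}^K$. It generates a random forest as follows. Set $m_\emptyset=1$ and begin with one dummy run. For each type $\sigma$, each run of type $\sigma^-$ independently launches a Poisson number of runs of type $\sigma$, with mean $m_\sigma/m_{\sigma^-}$. These runs begin from the launching run's state at depth $a_\sigma$ and end at depth $b_\sigma$. Runs of a top type begin from the initial state of their heuristic.*

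If $m_\sigma=0$, no runs of type $\sigma$ or its descendants occur. The expected number of runs of type $\sigma$ is at most $m_\sigma$, with equality when all coordinates are positive. So the expected size of the forest is at most the linear function

$$\mathrm{size}(m)=\sum_\sigma m_\sigma(b_\sigma-a_\sigma).$$

Depth-first execution needs $O(\log 2B)$ saved states.

Write the probability that the forest fails to solve $x$ as $e^{-\varphi_x(m)}$.

**Lemma 4.** *For every instance $x$, the function $\varphi_x$ is concave and nondecreasing, and $\varphi_x(sm)=s\varphi_x(m)$ for $s\ge0$.*

*Proof.* Let $\psi(y,z)=y(1-e^{-z/y})$, with $\psi(0,z)=0$. This is the perspective of the concave function $1-e^{-z}$. On $\mathbb R_{\ge0}^2$ it is concave, homogeneous of degree 1, and nondecreasing in both arguments.

Given a history $\omega$ up to depth $a_\sigma$, consider a run of type $\sigma$ together with all its descendants. Let $\varphi_\sigma(m;\omega)$ be $m_\sigma$ times the probability that they contain a successful node. Set $\varphi_\sigma=0$ if $m_\sigma=0$.

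Condition on the whole history of this run. For each child type $\tau$, the number of launched runs that lead to success is Poisson with mean $\varphi_\tau/m_\sigma$, and these numbers are independent. Writing $T=T(h,x)$, we get

$$\varphi_\sigma=\mathbb E_{a_\sigma}\Big[\mathbf 1\{T\le b_\sigma\}\,m_\sigma+\mathbf 1\{T>b_\sigma\}\,\psi\Big(m_\sigma,\sum_{\tau:\,\tau^-=\sigma}\varphi_\tau\Big)\Big].$$

By induction from the longest types, each $\varphi_\sigma$ is concave, nondecreasing and homogeneous in $m$. The same Poisson argument shows that $\varphi_x$ is the sum of $\varphi_\sigma$ over the top types. □

The choice of coordinates matters here. Concavity holds in the expected *numbers of runs*, whose ratios are the branching rates.

**Lemma 5.** *For every forest $\Gamma$ with $|\Gamma|\le B$, there is a plan $m$ such that $\mathrm{size}(m)\le256|\Gamma|$ and $\varphi_x(m)\ge p_x(\Gamma)$ for all $x$. If $\Gamma$ is fork-free, then 256 can be replaced by 1.*

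*Proof.* Form the pieces of each tree with $\rho=4$. For a piece whose interval has length $\ell$, let $2^s$ be the largest power of two that is at most $\max\{1,\ell/2\}$. Round the endpoints of the interval outward to multiples of $2^s$.

The rounded interval has length less than $2\ell$, and it is aligned because $\ell<4\cdot2^s$. Nesting is preserved, since a child's grid refines its parent's grid. Each piece therefore determines a type, given by the rounded intervals of its ancestors and itself. The bound on the length of a type holds because there are at most $\max\{1,\lceil\log_4B\rceil\}$ levels.

Distinct pieces determine distinct types. Indeed, the original intervals of two siblings are disjoint, and each fills more than half of its rounded interval.

Set $m_\sigma=4^g$ for the type of each piece of level $g$, and set all other coordinates to zero. By the width calculation in Theorem 1, $\mathrm{size}(m)\le8|\Gamma|$. This plan generates the families of Lemma 3, with both variations. Hence $\varphi_x(m)\ge\sum_hp_h/32\ge p_x(\Gamma)/32$, where $p_h$ is the success probability of the tree of $h$. Multiplying $m$ by 32 proves the first claim.

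If $\Gamma$ is fork-free, let the coordinate of $(h;(0,b])$ be the number of runs of $h$ of length $b$, and set the other coordinates to zero. Then $\varphi_x(m)$ is the sum of the success probabilities of the runs, which is at least $p_x(\Gamma)$. □

### 4.2 From plans to schedules

Fix $\epsilon\in(0,1]$ and let $\gamma=\epsilon/7$, so that $(1+\gamma)^3\le1+\epsilon$. Define

$$t_q=(1+\gamma)^q,\qquad \beta_q=\gamma(1+\gamma)t_q,\qquad\delta=\frac{\gamma^2}{2BK}.$$

Let $Q$ be the least nonnegative integer with $t_Q\ge B$. Then $\sum_{q=0}^Q\beta_q\le(1+\gamma)^3B\le2B$.

Let $\mathcal K$ be the set of sequences of plans $\mathbf m=(m_0,\ldots,m_Q)$ in which every coordinate is at least $\delta$ and $\mathrm{size}(m_q)\le\beta_q$ for each $q$. This set is a polytope.

A point $\mathbf m\in\mathcal K$ defines a random schedule with $Q+1$ *phases*. Phase $q$ executes an independent forest generated by $m_q$. Define

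$$L_x(\mathbf m)=\sum_{q=0}^Q\beta_q\exp\Big(-\sum_{i<q}\varphi_x(m_i)\Big)+B\exp\Big(-\sum_{i\le Q}\varphi_x(m_i)\Big). \tag{6}$$

The *charge* for an instance is the CPU time spent on it, plus $B$ if it is still unsolved after the last phase. The charge is at least the capped running time. The size of a phase is independent of whether that phase is reached, so the expected charge is at most $L_x(\mathbf m)$.

For a fork schedule $S$, let

$$\alpha(S)=\begin{cases}4&\text{if }S\text{ is fork-free},\\1024&\text{otherwise.}\end{cases}$$

**Theorem 3.** *Each $L_x$ is convex. For every fork schedule $S$ there is a point $\mathbf u\in\mathcal K$ such that, simultaneously for all instances $x$,*

$$L_x(\mathbf u)\le(1+\epsilon)\,\alpha(S)\,\mathrm{cost}(S,x).$$

*Proof.* Convexity follows from Lemma 4.

Let $\kappa=\alpha(S)/4$, and let $\Gamma_q$ consist of the first $\lfloor t_q/(2\kappa)\rfloor$ steps of $S$, or all of $S$ if it is shorter. Then $|\Gamma_q|\le B$. Obtain $u_q$ by taking the plan that Lemma 5 gives for $\Gamma_q$, multiplying it by $2\gamma$, and adding $\delta$ to every coordinate. We have

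$$\mathrm{size}(u_q)\le\gamma t_q+\gamma^2\le\beta_q,$$

so $\mathbf u\in\mathcal K$. Writing $T=T(S,x)$, Lemmas 4 and 5 give

$$\varphi_x(u_q)\ge2\gamma\Pr[2\kappa T\le t_q].$$

By Jensen's inequality, $L_x(\mathbf u)$ is at most the expectation of the right side of (6) with each $\varphi_x(m_i)$ replaced by $2\gamma\mathbf 1\{2\kappa T\le t_i\}$. We bound that expression for each fixed value of $T$.

Let $r\le Q$ be the first index with $t_r\ge2\kappa T$, or let $r=Q$ if there is none. In both cases,

$$t_r\le2\kappa(1+\gamma)\min\{B,T\}.$$

The terms with $q\le r$ sum to at most $(1+\gamma)^2t_r$. If no index satisfies $t_q\ge2\kappa T$, the only other term is $B\le t_r$. Otherwise, since $t_{r+i}\le t_re^{\gamma i}$ and $B\le t_Q$, the other terms sum to at most

$$(1+\gamma)\,t_r\sum_{i=1}^{Q-r}\gamma e^{-\gamma i}+t_re^{-\gamma(Q-r)}\le(1+\gamma)\,t_r.$$

Here we used $\gamma e^{-\gamma i}\le e^{-\gamma(i-1)}-e^{-\gamma i}$. The total is at most

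$$2(1+\gamma)^2t_r\le4\kappa(1+\gamma)^3\min\{B,T\}.$$

Taking expectations completes the proof. □

## 5 Learning Where to Fork

The function $L_x$ involves nested expectations over states that we cannot inspect. We now show that one execution gives an unbiased estimate of its gradient. The only feedback needed is the phase, if any, in which the instance was solved.

### 5.1 Estimating the gradient

Draw the Poisson variables for all phases before running any heuristic. Let $N_{q,\sigma}$ be the number of runs of type $\sigma$ in phase $q$, with $N_{q,\emptyset}=1$. Define

$$e_{q,\sigma}=N_{q,\sigma}-N_{q,\sigma^-}\frac{m_{q,\sigma}}{m_{q,\sigma^-}},\qquad s_{q,\sigma}=\frac1{m_{q,\sigma}}\Big(e_{q,\sigma}-\sum_{\tau:\,\tau^-=\sigma}e_{q,\tau}\Big).$$

After executing the schedule, let $R$ be the sum of $\beta_q$ over the phases reached, including empty ones, plus $B$ if the instance is unsolved. Our estimate is $\hat g=R\,s$. This is the standard likelihood-ratio estimator [24]. In this section, $\|\cdot\|$ denotes the Euclidean norm.

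**Lemma 6.** *For $\mathbf m\in\mathcal K$, we have $\mathbb E[\hat g]=\nabla L_x(\mathbf m)$ and $\mathbb E\|\hat g\|^2\le G^2$, where $G^2=72B^3K(Q+1)/\delta^2$.*

*Proof.* Given $N_{q,\sigma^-}$, the variable $N_{q,\sigma}$ is Poisson, so $\mathbb E[e_{q,\sigma}^2]=m_{q,\sigma}$. The coordinates of $\mathbf m$ sum to at most $2B$. Also $\|s\|\le(2/\delta)\sum_{q,\sigma}|e_{q,\sigma}|$ and $R\le3B$. Cauchy–Schwarz gives the bound on $\mathbb E\|\hat g\|^2$.

The probability of a complete outcome of the Poisson variables is

$$\prod_{q,\sigma}\Big(\frac{m_{q,\sigma}}{m_{q,\sigma^-}}\Big)^{N_{q,\sigma}}\exp\Big(-N_{q,\sigma^-}\frac{m_{q,\sigma}}{m_{q,\sigma^-}}\Big)$$

times a factor that does not depend on $\mathbf m$. The gradient of its logarithm is $s$.

Given this outcome, the distribution of $R$ does not depend on $\mathbf m$. Since $\mathbb E[R]=L_x(\mathbf m)$, differentiating the sum over outcomes gives $\nabla L_x(\mathbf m)=\mathbb E[Rs]$. Differentiation under the sum is valid because $R$ is bounded and $\mathbb E\|s\|^2$ is locally bounded on the positive orthant. □

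### 5.2 The online algorithm

Assume that each instance has at least one true feature. We can always add a feature that is true everywhere. Following [22], we keep one learner per feature and combine the learners as sleeping experts [5]. Each learner uses projected gradient descent [25], and the combining rule is the multiplicative update of [6, 9]. Convexity allows us to average the learners' proposals.

The diameter of $\mathcal K$ is at most $\Delta=4B$. Let

$$\eta=\frac1{\Delta G}\sqrt{\frac{\ln2M}{n}},\qquad\eta'=\frac{\Delta}{G\sqrt n}.$$

---

**Algorithm OF ("online forking")**

Initialization: for each feature $j$, choose any $\mathbf y_j\in\mathcal K$ and set $\pi_j=1$.

For $i$ from 1 to $n$:

1. Let $F_i$ be the set of true features of $x_i$, and set
$$\mathbf m^i=\frac{\sum_{j\in F_i}\pi_j\mathbf y_j}{\sum_{j\in F_i}\pi_j}.$$
2. Draw a schedule from $\mathbf m^i$. Execute it until $x_i$ is solved or the schedule ends, and compute the estimate $\hat g_i$.
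3. For each $j\in F_i$, let $r_{i,j}=\langle\hat g_i,\mathbf m^i-\mathbf y_j\rangle$. If $\eta\Delta\|\hat g_i\|\le1/2$, multiply $\pi_j$ by $1+\eta r_{i,j}$ for each $j\in F_i$.
4. For each $j\in F_i$, replace $\mathbf y_j$ by the projection of $\mathbf y_j-\eta'\hat g_i$ onto $\mathcal K$.

---

The set $\mathcal K$ is a product of simplices, so the projection can be computed by sorting. Each round takes an expected $|F_i|\cdot\mathrm{poly}(k,B,1/\epsilon)$ arithmetic and sampling operations. This bookkeeping is not included in the charge.

**Theorem 4.** *Fix $\epsilon\in(0,1]$ and any sequence of $n$ instances. Let $\mathcal X_j$ be the set of rounds in which feature $j$ is true, and let $C_i$ be the charge of* **OF** *in round $i$. Then, simultaneously for every feature $j$ and every fork schedule $S$,*

$$\mathbb E\Big[\sum_{i\in\mathcal X_j}C_i\Big]\le(1+\epsilon)\,\alpha(S)\sum_{i\in\mathcal X_j}\mathrm{cost}(S,x_i)+5\Delta G\sqrt{n\ln2M},$$

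*where $\Delta G=\mathrm{poly}(k,B,1/\epsilon)$.*

*Proof.* By the choice of $\mathbf m^i$, we have $\sum_{j\in F_i}\pi_jr_{i,j}=0$. The weights therefore stay positive and always sum to $M$.

Fix $j$. For $|z|\le1/2$ we have $\ln(1+z)\ge z-z^2$. Summing over the rounds in which $\pi_j$ is updated gives

$$\sum r_{i,j}\le\frac{\ln M}\eta+\eta\sum r_{i,j}^2,$$

where $r_{i,j}^2\le\Delta^2\|\hat g_i\|^2$. In any other round of $\mathcal X_j$, we have $r_{i,j}\le\Delta\|\hat g_i\|\le2\eta\Delta^2\|\hat g_i\|^2$. By Lemma 6,

$$\mathbb E\sum_{i\in\mathcal X_j}r_{i,j}\le\frac{\ln M}\eta+2\eta\Delta^2G^2n\le3\Delta G\sqrt{n\ln2M}. \tag{7}$$

Let $\mathbf u$ be the point that Theorem 3 gives for $S$, and let $\mathbf y_j^i$ be the value of $\mathbf y_j$ at the start of round $i$. Projection does not increase the distance to $\mathbf u$. So for $i\in\mathcal X_j$,

$$2\eta'\langle\hat g_i,\mathbf y_j^i-\mathbf u\rangle\le\|\mathbf y_j^i-\mathbf u\|^2-\|\mathbf y_j^{i+1}-\mathbf u\|^2+\eta'^2\|\hat g_i\|^2.$$

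Summing and taking expectations gives

$$\mathbb E\sum_{i\in\mathcal X_j}\langle\hat g_i,\mathbf y_j^i-\mathbf u\rangle\le\Delta G\sqrt n. \tag{8}$$

By convexity and Lemma 6, $\mathbb E[L_{x_i}(\mathbf m^i)]-L_{x_i}(\mathbf u)\le\mathbb E\langle\hat g_i,\mathbf m^i-\mathbf u\rangle$. Adding (7) and (8) yields

$$\sum_{i\in\mathcal X_j}\mathbb E[L_{x_i}(\mathbf m^i)]\le\sum_{i\in\mathcal X_j}L_{x_i}(\mathbf u)+5\Delta G\sqrt{n\ln2M}. \tag{9}$$

The result follows from Theorem 3 and the bound $\mathbb E[C_i]\le\mathbb E[L_{x_i}(\mathbf m^i)]$. □

For example, large instances might call for late forks of one heuristic, while structured instances call for plain restarts of another. The algorithm competes with both schedules on their respective sets of instances, even when those sets overlap.

### 5.3 The offline algorithm

**Theorem 5.** *Let $\mathcal D$ be any distribution over instances, and let $\epsilon\in(0,1]$. There is a randomized algorithm that uses an expected $\mathrm{poly}(k,B,1/\epsilon)$ samples from $\mathcal D$, heuristic steps, and arithmetic and sampling operations. It outputs a fork schedule $\hat S$ such that, for every fork schedule $S$,*

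$$\mathbb E_{\hat S}\,\mathbb E_{x\sim\mathcal D}[\mathrm{cost}(\hat S,x)]\le(1+\epsilon)\,\alpha(S)\,\mathbb E_{x\sim\mathcal D}[\mathrm{cost}(S,x)].$$

*The schedule $\hat S$ needs only $O(\log 2B)$ saved states at a time.*

*Proof.* Run **OF** with parameter $\epsilon/2$ and one always-true feature on $n=\lceil(10\Delta G/\epsilon)^2\rceil$ independent samples. Choose a round $i$ uniformly at random, and draw $\hat S$ afresh from $\mathbf m^i$.

The point $\mathbf m^i$ is independent of $x_i$. The expected cost of $\hat S$ is therefore at most $\frac1n\sum_i\mathbb E[L_{x_i}(\mathbf m^i)]$. By (9) and Theorem 3, this is at most

$$(1+\epsilon/2)\,\alpha(S)\,\mathbb E_{x\sim\mathcal D}[\mathrm{cost}(S,x)]+\epsilon/2.$$

Every cost is at least 1, so the stated bound follows. Each round uses at most $2B$ heuristic steps in expectation. The bound on saved states follows from depth-first execution. □

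If some heuristic is known always to finish within $B$ steps, we can append one run of it to $\hat S$. The additional charge of $B$ pays for this run, so in that case the theorem also holds for uncapped expected time.

## 6 Related Work

Our results draw on work about scheduling heuristics, about branching computations, and about online learning. We discuss each in turn.

### 6.1 Scheduling approaches

Luby, Sinclair and Zuckerman [14] found the optimal restart schedule for a known running-time distribution, and gave a universal schedule with logarithmic overhead. Scaman [18] and Ashur and Har-Peled [2] gave further universal strategies. Huberman *et al.* [12] and Gomes and Selman [11] combined independent runs into portfolios. Streeter, Golovin and Smith [20, 21] gave approximation algorithms for collections of instances.

In these models, the running-time distributions determine the performance of a schedule. The example in §1.1 shows that this fails once runs can be forked. Theorem 2 shows that the best fork-free schedule can be worse than the best fork schedule by an unbounded factor.

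### 6.2 Branching approaches

Splitting a random trajectory is an old technique in Monte Carlo simulation [13]. Aldous and Vazirani [1] analyzed "go with the winners" algorithms, which copy runs that are observed to be doing well. Forking has also been studied experimentally for language-model agents [23]. Our schedules have no progress measure to guide them, and must learn from other instances where to fork. We know of no earlier approximation guarantee for this problem.

The closest mathematical work is by Pemantle and Peres. They proved that a spherically symmetric tree dominates every tree with no larger generation sizes, in the sense that it is at least as likely to contain a full-length path with any prescribed property [16]. They also used capacity estimates [4, 15] to compare Galton–Watson trees that have the same mean [17].

Those results concern paths that traverse the whole tree. In a fork schedule, runs are abandoned at arbitrary depths, the width rises and falls, and success at any depth counts. Theorem 1 is a domination theorem for this setting. Its second-moment framework comes from the work just cited. The additional ingredients are the assignment of nodes to pieces by rank and the summation over levels in Lemma 3.

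### 6.3 Learning approaches

Streeter and Golovin [19] gave an online greedy algorithm for scheduling. Streeter and Smith [22] combined it with sleeping experts to obtain ratio 4 for every feature, with additive term $O(n^{3/4})$. Against their benchmark, Theorem 4 gives ratio $4(1+\epsilon)$ with additive term $O(\sqrt n)$, although our dependence on $k$ and $B$ is a polynomial of high degree. The main difference is that Theorem 4 also competes with fork schedules.

Fotakis *et al.* [8] and Gergatsouli and Tzamos [10] used convex relaxations for online MIN-SUM SET COVER. The scaling of phases in Theorem 3 parallels the rounding by which Bansal *et al.* [3] obtain the factor 4 from a linear program.

## 7 Conclusions

This paper added forking to the execution models available to an algorithm portfolio. Our main findings are as follows.

1. Without observing the progress of any run, a schedule can gain quadratically by forking. On a single instance it cannot gain more.

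2. Up to constant factors, a tree of runs can be replaced by a stack forest that depends only on its widths.

3. For capped running times, a constant-factor approximation to the best fork schedule can be learned from black-box runs in time polynomial in the cap and the number of heuristics. This can be done offline, or online for many overlapping features at once.

Two questions remain open. First, the best ratio achievable efficiently lies between 4 and 1024, under the usual complexity assumptions, and we have not tried to optimize the upper bound. Second, a fork could pass its saved state to a different heuristic. Our structure theorem does not cover schedules that share work in this way.
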